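# When matching solves the random $m$-dimensional vector packing problem exactly

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $m$-Dimensional Vector Packing Problem ($m$-DVPP) asks for a partition of $n$ vectors of $[0,1]^m$ into as few unit bins as possible. Packing the items two by two along a maximum matching takes polynomial time, and is known to waste little space when all weights are independent and uniform on $[0,1]$. We prove that, in this model and for every fixed $m\ge2$, this packing is *exactly optimal* with probability tending to 1, and that its optimality can then be certified in polynomial time. The statement is false for $m=1$. It remains true for independent items with a fixed distribution whose marginals are continuous, symmetric about $1/2$ and joined by a nondegenerate Gaussian copula, provided that some marginal gives positive mass to $(1/3,2/3)$. For items uniform on the unit square, the failure probability is $\exp(-\Theta(\log^{3/2}n))$ and the packing is found in $O(n\log n)$ time. With probability tending to 1, its value also equals the Gilmore–Gomory bound and the bound $L_2$ of Caprara and Toth. Finally, for fixed $m\ge2$ we determine all cubes $[a,b]^m$ for whose uniform distribution matching is optimal with probability tending to 1.

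*Keywords:* Vector packing problem; Probabilistic analysis; Exact algorithms; Lower bounds; Matching

## 1. Introduction

Let $N:=\{1,\dots,n\}$ be a set of items, item $j$ having a weight vector $w_j=(w_j^1,\dots,w_j^m)\in[0,1]^m$. A set of items *fits* into a bin if its total weight is at most 1 on each dimension. The $m$-Dimensional Vector Packing Problem ($m$-DVPP) is to find a partition of $N$ into the minimum number $z_{\rm OPT}$ of sets that fit. Already for $m=2$ there is no asymptotic approximation scheme unless P = NP, see Woeginger [21] and Ray [18]. Kulik et al. [10] obtain the asymptotic ratio $4/3+\varepsilon$ in this case.

Two items are *compatible* if they fit together, and the compatible pairs are the edges of a graph $G$ on $N$. If $\nu(G)$ is the size of a maximum matching, the best packing with at most two items per bin uses
$$z_M:=n-\nu(G)$$
bins. We call a set $S\subseteq N$ *triple-free* if no three of its items fit together. The optimal value $z(S)$ of the instance defined by such a set is computed by matching, and is a lower bound on $z_{\rm OPT}$.

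Caprara and Toth [1] introduced a bound $L_2$ of this kind for 2-DVPP, together with a greedy algorithm for the maximum matching. They proved that $L_2$ is dominated by $L_B$, the rounded-up value of the Gilmore–Gomory relaxation [6]. Yet in their experiments $L_2$ was optimal for 77 of the 80 instances of Classes 2 and 3, where the weights are uniform on an interval centered at about half the capacity. This observation is our starting point. Other exact results are due to Csirik et al. [2], for 2-DVPP when each item has a weight above $1/2$, and to Lassota et al. [11], whose running time is exponential in the number of items outside a triple-free set. For uniform weights on $[0,1]$ that number is linear in $n$, and a constant fraction of all triples fit.

The probabilistic analysis of $m$-DVPP goes back to Karp et al. [8]. They showed that pairing uniform items wastes little space, by studying a dominance matching problem for random signed points. The order of the number of unmatched points in the plane was determined by Shor [20] and Leighton and Shor [12]. Rhee and Talagrand [19] characterized $\lim z_{\rm OPT}/n$ for a large class of distributions. All these estimates leave an additive uncertainty that grows with $n$.

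We prove that, for independent items uniform on $[0,1]^m$ and any fixed $m\ge2$,
$$\Pr(z_{\rm OPT}=z_M)\to1\qquad(n\to\infty).$$
The result holds for the wider class of *balanced* distributions of Section 2.2, which allows correlated weights. For the continuous versions of Classes 2 and 3 of [1] we obtain $L_2=L_B=z_{\rm OPT}$ with probability tending to 1. We know of no earlier polynomial-time algorithm proved to solve the model of [8] exactly for any $m\ge2$. Our results give no exact algorithm for distributions, such as Classes 1 and 6 of [1], that require many bins with three or more items.

The idea is the following. The obstruction to a perfect matching is a monotone surface in the unit cube. For $m\ge2$ this surface profits from local fluctuations of the sample by an amount much larger than $\sqrt n$, and this fixes its position. For uniform items it stays close to $\sum_r\Phi^{-1}(w^r)=0$, where $\Phi$ is the standard normal distribution function. The items above it are then triple-free, so the obstruction applies to all packings. Since a single bad triple would invalidate the certificate, for $m\ge3$ the surface has to be controlled at every item, including the most extreme ones.

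Several ingredients are borrowed. The passage from matchings to monotone sets is that of [8], and the associated partition of the items is of the Nemhauser–Trotter type [15]. Superadditivity, concentration and the discretization of boundary values are standard for optimal surfaces in random media, see Dembin et al. [4] and Otto et al. [16]. A limit shape for another model of random monotone surfaces was found by Elvey Price and Park [5]. Our iteration over levels is modeled on that of De Giorgi [3].

Section 2 formulates the problem in terms of monotone surfaces. Section 3 analyzes these surfaces for a constant density, and Section 4 locates them for the actual items. The main results, Theorems 2–5, are stated and proved in Section 5.

Throughout, $m$ is fixed, vector inequalities are componentwise, $\mathbf 1:=(1,\dots,1)$, and $\ell:=\log n$. We write *w.h.p.* for "with probability tending to 1". The positive constants $c,C$ do not depend on $n$ and may change from line to line.

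## 2. Mathematical formulations

### 2.1. Matchings and up-sets

Let $t_1,\dots,t_n\in\mathbb R^m$ be points such that, for $i\ne j$,
$$i\text{ and }j\text{ are compatible}\iff t_i+t_j\le0.\tag{1}$$
One possible choice is $t_j=w_j-\frac12\mathbf 1$. Let $P$ be the set of the points $\pm t_j$, and define
$$\xi(A):=|\{j:t_j\in A\}|-|\{j:-t_j\in A\}|.$$
A set $U\subseteq\mathbb R^m$ is an *up-set* if $t\in U$ and $t\le t'$ imply $t'\in U$. Let $D$ be the maximum of $\xi$ over the up-sets, and call *optimal* those attaining it.

The up-set $U^*:=\mathbb R^m\setminus(-U)$ satisfies $\xi(U^*)=\xi(U)$. Moreover,
$$\xi(U\cap V)+\xi(U\cup V)=\xi(U)+\xi(V),\tag{2}$$
so the intersection of two optimal up-sets is optimal. Replacing $U$ by $U\cap U^*$, we obtain an optimal up-set with $U\subseteq U^*$. It partitions $N$ into
$$I:=\{j:t_j\in U\},\qquad K:=\{j:-t_j\in U\},\qquad J:=\{j:t_j\in U^*\setminus U\}.$$
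We set $S:=I\cup J=\{j:t_j\in U^*\}$. Note that $(n+D)/2=|I|+|J|/2$.

**Lemma 1.** *All neighbors of $I$ belong to $K$, and $K$ can be matched into $I$. There is a permutation $\pi$ of $J$ with $t_j+t_{\pi(j)}\le0$ for all $j\in J$.*

**Proof.** If $i\in I$ and $t_i\le-t_j$, then $-t_j\in U$, so $j\in K$.

Given $K'\subseteq K$, remove from $U$ all $t$ with $t\le-t_k$ for some $k\in K'$. This removes at least $|K'|$ negative terms from $\xi(U)$, while the positive terms removed correspond to the neighbors of $K'$ in $I$. By optimality there are at least $|K'|$ such neighbors, and Hall's theorem applies.

Given $J'\subseteq J$, add to $U$ all $t$ with $t\ge t_j$ for some $j\in J'$. This adds at least $|J'|$ positive terms, hence at least $|J'|$ negative ones. For each new point $-t_k$ we have $k\notin K$ and $t_j+t_k\le0$ for some $j\in J'$, so also $k\notin I$. Hall's theorem now gives $\pi$. □

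**Lemma 2.**

(i) *If $S$ is triple-free, then $z_{\rm OPT}=z(S)=z_M$.*

(ii) *If all but $q$ odd cycles of $\pi$ can be grouped into pairs, each joined by an edge of $G$, then $(n+D)/2\le z_M\le(n+D+q)/2$.*

(iii) *If $m\le2$, then $z_M=\lceil(n+D)/2\rceil$. If in addition $S$ is triple-free, then $L_B=z_M$.*

**Proof.** (i) An optimal packing of $S$ has at most two items per bin and leaves each item of $I$ alone. Adding the items of $K$ to their mates in $I$ gives $z_M\le z(S)\le z_{\rm OPT}\le z_M$.

(ii) Give the values $1,\frac12,0$ to the items of $I,J,K$, respectively. A bin with at most two items has value at most 1, which proves the lower bound. For the upper bound, every even cycle has a perfect matching, and so has the union of two odd cycles joined by an edge. Each remaining odd cycle leaves one item unmatched.

(iii) Every odd cycle contains an item with $t_j\le0$. Otherwise, coloring each item by its first positive coordinate would properly color the cycle with at most two colors. Any two such items are compatible, so (ii) holds with $q\le1$. If $S$ is triple-free, the values used in (ii) sum to at most 1 over every set that fits. They are therefore a dual solution of the Gilmore–Gomory relaxation, and $\lceil(n+D)/2\rceil\le L_B\le z_M$. □

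Part (iii) is a variant of the argument of [1, Theorem 5].

### 2.2. The random model

We call a distribution on $[0,1]^m$, with marginal distribution functions $F_1,\dots,F_m$, *balanced* if:

(a) each $F_r$ is continuous and satisfies $F_r(1-u)=1-F_r(u)$;

(b) $F_r(1/3)<1/2$ for at least one $r$;

(c) the vector $(\Phi^{-1}(F_r(w^r)))_{r=1}^m$ is Gaussian with a positive definite covariance matrix $\Gamma$.

Under (a), condition (c) holds with $\Gamma$ the identity whenever the $m$ weights are independent. In particular, the uniform distribution on $[a,1-a]^m$ is balanced for $0\le a<1/2$. Unless otherwise stated, the items are drawn independently from a fixed balanced distribution.

As in Marshall and Olkin [13], let $\sigma>0$ minimize $\frac12\sigma^{\mathsf T}\Gamma\sigma-\sum_r\log\sigma_r$, so that $\sigma_r(\Gamma\sigma)_r=1$ for all $r$. In the analysis we use the points
$$t_j^r:=\sigma_r\Phi^{-1}(F_r(w_j^r)).$$
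By (a), almost surely the $2n$ points $\pm t_j$ are ordered on each coordinate exactly as the points $\pm(w_j-\frac12\mathbf 1)$. Hence (1) holds, and the two representations lead to the same partitions $I,J,K$.

Write each point as $t=x+y\mathbf 1$, where $y=y(t)$ is the mean of its coordinates and $x=x(t)$ lies in $H:=\{x:\sum_rx^r=0\}$. We call $y$ the *height*, say that $t$ lies *over* $x$, and write product sets in the coordinates $(x,y)$. By the choice of $\sigma$, each $t_j^r$ has covariance $1/m$ with $y(t_j)$. Hence $y(t_j)$ has variance $1/m$ and is independent of $x(t_j)$. The density of $t_j$ thus has the form
$$p(x+y\mathbf 1)=p(x)\,e^{-my^2/2},\qquad p(x)=p(0)\,e^{-\|x\|^2/2},\tag{3}$$
where $\|\cdot\|^2$ is a positive definite quadratic form on $H$.

For $1\le R\le\infty$, let $h_R(u):=\max\{-R,\min\{u,R\}\}$.

**Lemma 3.** *There is $\gamma>0$ such that, almost surely and for every $R$, the items with $\sum_rh_R(t_j^r)>-\gamma$ form a triple-free set.*

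**Proof.** Let $\gamma_r:=-\sigma_r\Phi^{-1}(F_r(1/3))\in[0,\infty]$, and suppose that three items fit. On dimension $r$ one of them has weight at most $1/3$, hence coordinate at most $-\gamma_r$. The coordinates of the other two have a nonpositive sum by (1). Since $h_R$ is odd and nondecreasing, the three values of $h_R$ sum to at most $-\min\{1,\gamma_r\}$. Summing over $r$ proves the claim with $\gamma:=\frac13\min\{1,\max_r\gamma_r\}$, which is positive by (b). □

### 2.3. Height functions and cells

For $x,x'\in H$ let $d(x,x'):=\max_r(x^r-x'^r)$. This function satisfies the triangle inequality, and $c|x-x'|\le d(x,x')\le|x-x'|$ for the usual Euclidean norm. We have $x+y\mathbf 1\le x'+y'\mathbf 1$ if and only if $y'-y\ge d(x,x')$.

A real function $\psi$ on a convex subset of $H$ is *admissible* if
$$\psi(x')-\psi(x)\le d(x,x')\quad\text{for all }x,x'.$$
Admissible functions are 1-Lipschitz, and are closed under maxima, minima and the addition of constants. If $\psi$ is admissible on $H$, then $U_\psi:=\{t:y(t)>\psi(x(t))\}$ is an up-set. Conversely, every up-set $U$ agrees on a given finite set with some $U_\psi$. Indeed, take the minimum of the functions $y(t)+d(x(t),\cdot)$ over the given points $t\in U$, and subtract a small constant. If there are no such points, take a large constant.

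The hyperplanes $x^r-x^{r'}\in\rho\mathbb Z$, $r\ne r'$, divide $H$ into simplices, whose closures we call *cells of mesh $\rho$*. They are the alcoves of the affine Weyl group of type $A_{m-1}$, and we use the following standard facts, see [7, Chapter 4].

- A cell of mesh $k\rho$, $k$ an integer, is the union of $k^{m-1}$ cells of mesh $\rho$.
- For any cell $Q$ there is a continuous *folding map* $H\to Q$ that sends each cell onto $Q$ by a permutation of the coordinates followed by a translation.

Permutations and translations preserve $d$. Since $d$ is additive along segments, a continuous function that is admissible on each cell is admissible. Finally, $d\le\rho$ on a cell. Hence, on each cell, an admissible function stays within $\rho$ of some *level* $s\in\rho\mathbb Z$.

## 3. Bounds for a single cell

A *signed Poisson process* is a Poisson process whose points carry independent uniform signs. We write $\zeta(A)$ for the sum of the signs in $A$. The following standard facts are proved in Appendix A.

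**Lemma 4.** *Let $Z$ be the supremum of $\zeta(A)$ over a fixed family of sets.*

(i) *$\mathbb EZ$ does not decrease when the intensity is increased pointwise.*

(ii) *If the total intensity is at most $\Lambda$, where $\Lambda\ge1$, then*
$$\Pr(|Z-\mathbb EZ|\ge v)\le C\exp(-c\min\{v^2/\Lambda,v\}).$$
*For $k$ such variables, $\mathbb E\max_i(Z_i-\mathbb EZ_i)\le C(\sqrt{\Lambda\log2k}+\log2k)$.*

In this section $Q$ is a cell of mesh 1, and $\zeta$ has constant intensity $\lambda$ on $Q\times[-1,1]$. Let $\mathcal A$ be the set of admissible functions $Q\to[-1,1]$, and let $X(\psi):=\zeta\{y>\psi(x)\}$. For $\beta\in\mathcal A$ and $T\ge0$ define
$$g(\lambda):=\mathbb E\sup_{\psi\in\mathcal A}X(\psi),\qquad g_{\beta,T}(\lambda):=\mathbb E\sup\{X(\psi):\psi\in\mathcal A,\ |\psi-\beta|\le T\text{ on }\partial Q\}.$$
Let $f:=g_{0,0}$ and $\bar f:=\sup_\beta g_{\beta,0}$. These functions are nondecreasing, and $0\le f\le\bar f\le g$. The value $g$ bounds the contribution of any surface, whereas $f$ is attained by surfaces that can be joined from cell to cell. We show that the two are nearly equal.

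### 3.1. Comparison inequalities

**Lemma 5.** *Let $\lambda\ge1$, $0<T\le1$, $0<\theta\le1/2$ and $\beta\in\mathcal A$. Let $k$ be a positive integer and $\Delta:=T^{2-m}+\log(1/T)$. Then, with $C$ depending only on $m$,*
$$g(2^m\lambda)\le2^{m-1}g(\lambda)+C\sqrt\lambda,\tag{4}$$
$$g_{0,1/k}(k^m\lambda)\ge k^{m-1}\bar f(\lambda),\tag{5}$$
$$g_{(1-\theta)\beta,0}(\lambda)\ge g_{\beta,T}((1-\theta)\lambda)-C\lambda(T/\theta)^2,\tag{6}$$
$$g(\lambda)\le\sup_{\beta\in\mathcal A}g_{\beta,T}(\lambda)+C(\sqrt{\lambda\Delta}+\Delta).\tag{7}$$

**Proof.** We repeatedly use the fact that $\zeta$ has mean zero on any fixed region.

For (4), dilate by 2. We get intensity $\lambda$, a cell of mesh 2 and functions with values in $[-2,2]$. On each of the $2^{m-1}$ unit cells, such a function stays within 1 of one of the levels $-1,0,1$. For a given unit cell and level, the best contribution has mean $g(\lambda)$. By Lemma 4(ii), the choice among the three levels adds $O(\sqrt\lambda)$.

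For (5), dilate by $k$, and extend any $\beta\in\mathcal A$ to the cell of mesh $k$ through the folding map. On each unit cell choose a best admissible function with values in $[-1,1]$ that equals this extension on the boundary. Its contribution has mean $g_{\beta,0}(\lambda)$. The $k^{m-1}$ pieces form an admissible function, whose absolute value is at most $1/k$ once the dilation is undone.

For (6), apply the map $(x,y)\mapsto(x,(1-\theta)y)$. It shows that $g_{\beta,T}((1-\theta)\lambda)$ is the mean, at intensity $\lambda$, of the supremum of $X(\varphi)$ over the functions $\varphi=(1-\theta)\psi$ with $\psi\in\mathcal A$ and $|\psi-\beta|\le T$ on $\partial Q$. Put $\beta':=(1-\theta)\beta$ and
$$\beta^+(x):=\min_{u\in\partial Q}(\beta'(u)+d(u,x)),\qquad\beta^-(x):=\max_{u\in\partial Q}(\beta'(u)-d(x,u)).$$
These functions are admissible, and $\beta^-\le\beta'\le\beta^+$ with equality on $\partial Q$. Hence $\varphi':=\min\{\beta^+,\max\{\beta^-,\varphi\}\}$ lies between $\varphi$ and $\beta'$, belongs to $\mathcal A$, and equals $\beta'$ on $\partial Q$. For $u\in\partial Q$ we have
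$$\beta'(u)-T-(1-\theta)d(x,u)\le\varphi(x)\le\beta'(u)+T+(1-\theta)d(u,x).$$
So $\varphi'(x)=\varphi(x)$ if $x$ is at distance at least $CT/\theta$ from $\partial Q$. At all other points, both functions are within $O(T/\theta)$ of $\beta'(x)$. Therefore $|X(\varphi)-X(\varphi')|$ is at most the number of points in a region of volume $O((T/\theta)^2)$ that does not depend on $\varphi$. This proves (6).

For (7), the restrictions to $\partial Q$ of the functions in $\mathcal A$ are bounded 1-Lipschitz functions on $m$ simplices of dimension $m-2$. They have a $T$-net in the uniform norm of size at most $e^{C\Delta}$, see [9], and the net can be chosen among these restrictions. Apply Lemma 4(ii) to the suprema associated with its elements. □

### 3.2. Asymptotic behavior of the bounds

Let $\alpha:=1-1/m$.

**Lemma 6.** *For $m\ge3$ there are $\kappa>0$ and $0<\delta<\alpha$ such that both $f(\lambda)$ and $g(\lambda)$ equal $\kappa\lambda^\alpha+O((1+\lambda)^{\alpha-\delta})$ for $\lambda\ge0$.*

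**Proof.** Let $\kappa:=\liminf_{\mu\to\infty}g(\mu)/\mu^\alpha$. Since $\alpha>1/2$, iterating (4) shows that $\kappa$ is finite and that $g(\lambda)\ge\kappa\lambda^\alpha-C\sqrt\lambda$ for $\lambda\ge1$. Using (5) with $k=\lfloor(\mu/\lambda)^{1/m}\rfloor$ and letting $\mu\to\infty$, we get $\bar f(\lambda)\le\kappa\lambda^\alpha$.

In particular $\kappa\ge f(1)$. This is positive, because the zero function and a small bump vanishing on $\partial Q$ give two centered values of $X$ that differ with positive probability.

For large $\lambda$ put $\eta:=1/(5m)$, $\theta:=\lambda^{-\eta}$ and $T:=\lambda^{\eta-1/m}$. Then $\lambda(T/\theta)^2=\lambda^{\alpha-\eta}$ and $\sqrt{\lambda\Delta}+\Delta=O(\lambda^{\alpha-\eta/2})$. By (6) and (7),
$$\bar f(\lambda)\ge g((1-\theta)\lambda)-C\lambda^{\alpha-\eta/2}.$$
Together with the two preceding bounds, this shows that $\bar f(\lambda)$ and $g(\lambda)$ equal $\kappa\lambda^\alpha+O(\lambda^{\alpha-\eta/2})$.

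Finally, take $k:=\lceil1/T\rceil$. By (6) with $\beta=0$, and then by (5),
$$f(\lambda)\ge k^{m-1}\bar f\big((1-\theta)\lambda/k^m\big)-C\lambda^{\alpha-\eta}.$$
The argument of $\bar f$ is of order $\lambda^{1/5}$, so the claim holds with $\delta=\eta/10$. □

For $m=2$ we need the following known result.

**Theorem 1** (Shor [20], Leighton and Shor [12]). *For $k\ge2$ independent uniform points in the unit square, with independent uniform signs, the expected maximum over all up-sets of the sum of the signs is $\Theta(\sqrt k\log^{3/4}k)$.*

The region $Q\times[-1,1]$ contains one axis-parallel square and is contained in another. Lemma 4(i) and Theorem 1 therefore give, for $m=2$,
$$g(\lambda)\le C\sqrt\lambda\log^{3/4}(2+\lambda)\quad(\lambda\ge0),\qquad g(n)=\Theta(\sqrt n\,\ell^{3/4}).\tag{8}$$

**Lemma 7.** *For $m=2$, both $f(un)/g(n)$ and $g(un)/g(n)$ tend to $\sqrt u$, uniformly for $u$ in bounded subsets of $[0,\infty)$.*

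**Proof.** Here $Q$ is a segment. The graph of an admissible function with given end values is a monotone curve joining two opposite corners of an axis-parallel rectangle whose two side lengths sum to 1. The area of the rectangle is largest when both end values are zero, and in that case every such curve is the graph of a member of $\mathcal A$. Rescaling the axes and using Lemma 4(i), we obtain $\bar f=f$.

Apply (6) and (7) with $\theta=\lambda^{-1/2}$ and $T=1/\lambda$. One extra point changes a supremum by at most 1, so $g(\lambda-\sqrt\lambda)\ge g(\lambda)-C\sqrt\lambda$. Hence, by (8),
$$f(\lambda)\ge g(\lambda)-C\sqrt{\lambda\log\lambda}=(1-o(1))g(\lambda).$$
Fix $u>0$ and positive integers $k,i$ with $k2^{-i}\le\sqrt u$. By (5) and (4),
$$g(u\lambda)\ge k\,f(4^{-i}\lambda)\ge(k2^{-i}-o(1))g(\lambda).$$
Thus $\liminf g(u\lambda)/g(\lambda)\ge\sqrt u$. The same inequality for $1/u$ gives the matching upper bound. The convergence is uniform because the functions are monotone in $u$ and the limit is continuous. □

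## 4. Location of the optimal up-sets

We return to the items. For an admissible $\psi$ on $H$ and a cell $Q$ of mesh $\rho$, let
$$X_Q(\psi):=\xi\{x\in Q,\ y>\psi(x)\},\qquad X(\psi):=\xi(U_\psi).$$
Almost surely $X(\psi)=\sum_QX_Q(\psi)$ for all $\psi$, and the maximum of $X$ is $D$. For a level $s$, let $Z(Q,s)$ be the maximum of $X_Q(\psi)$ over the admissible functions with $|\psi-s|\le\rho$ on $Q$. Let $Z^0(Q,s)$ be the same maximum under the further condition $\psi=s$ on $\partial Q$.

Suppose first that the number of items is Poisson with mean $n$. Since $p$ is even, the restriction of $\xi$ to either half-space $t^1>t^2$ or $t^1<t^2$ is a signed Poisson process of intensity $2np$. Up to its boundary, the region over a cell lies in one of these half-spaces. Dilating by $1/\rho$ and using Lemma 4(i), we get
$$f(\lambda^-)\le\mathbb EZ^0(Q,s)\le\mathbb EZ(Q,s)\le g(\lambda^+),\tag{9}$$
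where $\lambda^-$ and $\lambda^+$ are the minimum and the maximum of $2n\rho^mp$ on $Q\times[s-\rho,s+\rho]$.

The Poisson number equals $n$ with probability at least $c/\sqrt n$. All deviation bounds derived below from Lemma 4 fail with probability at most $\exp(-c\ell^{3/2})$, so they also hold for exactly $n$ items. Moreover, all $|t_j|$ are smaller than $\ell$ with probability $1-\exp(-c\ell^2)$. We may thus truncate all functions to $[-\ell,\ell]$, and consider only levels with $|s|\le\ell+1$.

Given a level $s$ and a family of cells, we denote by $\chi_s$ a function that attains $Z^0(Q,s)$ on each cell of the family and equals $s$ elsewhere. It is admissible, and $|\chi_s-s|\le\rho$.

### 4.1. Two dimensions

**Lemma 8.** *Let $m=2$, $0<\varepsilon\le1$ and $1\le R<\infty$. There are $c,C$ such that the following holds, for large $n$, with probability at least $1-\exp(-c\ell^{3/2})$. We have $D\le Cg(n)$, and every admissible $\psi$ with $X(\psi)\ge D-cg(n)$ satisfies $|\psi(x)|\le\varepsilon$ whenever $|x^1|\le R$.*

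**Proof.** Let $R'\ge2R+2$ and $1/\rho$ be large integers, independent of $n$. The *core* consists of the $2R'/\rho$ cells of mesh $\rho$ with $|x^1-x^2|\le R'$.

Divide the region not over the core into blocks $Q'\times[s-1,s+1]$, with $Q'$ of mesh 1 and $s$ even. By (8), for each such block $B$,
$$\mathbb E\sup_\psi|\xi(U_\psi\cap B)|\le2g(2n\max_Bp)\le Cg(n)\sqrt{\max_Bp}.$$
The right-hand sides sum to $\eta g(n)$, where $\eta\to0$ as $R'\to\infty$. Apply Lemma 4(ii) to $\xi$ and $-\xi$ on each half-plane, with $\Lambda=n$. With the required probability, the region not over the core contributes at most $4\eta g(n)$ in absolute value to every $X(\psi)$.

Choose a point $x_Q$ in each core cell. The function $\sqrt p$ is Lipschitz. Hence (3), (9), Lemma 7 and Lemma 4(ii) with $v=\rho^2g(n)$ show that, with the required probability, all the variables $Z(Q,s)$ and $Z^0(Q,s)$ of the core equal
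$$g(n)\,\rho\left(\sqrt{2p(x_Q)}\,e^{-s^2/2}+O(\rho)\right).\tag{10}$$
The implied constant depends only on $p$. Summing over the cells gives $D\le Cg(n)$.

Suppose that $|\psi(x_0)|>\varepsilon$ for some $x_0$ with $|x_0^1|\le R$. If $\rho$ is small, $\psi$ has a level with $|s|\ge\varepsilon/4$ on at least $c\varepsilon/\rho$ core cells near $x_0$. Construct $\chi_0$ on the core. By (10),
$$D-X(\psi)\ge X(\chi_0)-X(\psi)\ge g(n)\big(c_0-O(R'\rho)-8\eta\big),$$
where $c_0>0$ depends only on $\varepsilon$, $R$ and $p$. Choose first $R'$ and then $\rho$ so that the last factor exceeds $c_0/2$. □

### 4.2. Three or more dimensions

For $m\ge3$ a bound on compact sets is not enough. For example, in the uniform case with $m=3$, the closure of the limit surface contains the three unit vectors, which fit together. The items near these corners contribute very little to $D$, and so cannot be controlled by a single global comparison. We use a sequence of comparisons, each with an error confined to the cells in which the surface is still too high.

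**Lemma 9.** *Let $m\ge3$. There is a constant $A$ such that, with $\Omega:=\{x\in H:np(x)\ge\ell^A\}$, the following hold w.h.p.*

(i) *Only $\ell^{O(1)}$ points of $P$ do not lie over $\Omega$.*

(ii) *Among the points of $P$ over $\Omega$, every optimal up-set contains all those with $y>\ell^{-m}$ and none with $y<-\ell^{-m}$.*

(iii) *The same is true for all points of $P$, with $C\log\ell/\sqrt\ell$ in place of $\ell^{-m}$.*

*Moreover, $D/n^\alpha$ converges in probability to a positive constant.*

**Proof.** The variable $\|x(t_j)\|^2$ is chi-square with $m-1$ degrees of freedom. Hence, for each fixed real $A$,
$$\mathbb E\,|\{j:np(x(t_j))\le\ell^A\}|=O(\ell^{A+m}).\tag{11}$$
This gives (i), whatever constant $A$ is chosen below.

*Step 1: estimates on the cells.* Put
$$\tau:=\ell^{-m-2},\qquad\rho:=\tau^2/\ell^2,\qquad\eta:=\rho\ell=\tau^2/\ell,\qquad\omega(s):=e^{-(m-1)s^2/2}.$$
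For a cell $Q$ of mesh $\rho$, let $\lambda_Q:=2n\rho^m\max_Qp$ and $W_Q:=\kappa\lambda_Q^\alpha$. Call $Q$ *rich* if $\lambda_Q\ge\ell^B$, where $B$ is a large constant. Rich cells lie within distance $O(\sqrt\ell)$ of the origin, so their number is $\ell^{O(1)}$. By (11), w.h.p. at most $\ell^{B'}$ points of $P$ lie over the other cells, for some constant $B'$.

If $Q$ is rich and $|s|\le\ell+1$, then $\log p$ varies by $O(\eta)$ on $Q\times[s-\rho,s+\rho]$. Thus $\lambda^\pm=\lambda_Qe^{-ms^2/2}(1+O(\eta))$. By (9) and Lemma 6, the means of $Z(Q,s)$ and $Z^0(Q,s)$ are
$$W_Q\big(\omega(s)+O(\eta)+O(\lambda_Q^{-\delta})\big).$$
The total intensity over $Q$ is $O(\lambda_Q/\rho)$. By Lemma 4(ii), a deviation of $\ell\sqrt{\lambda_Q/\rho}$ has probability at most $\exp(-c\ell^2)$. Since $\alpha>1/2$, we can choose $B$ so large that this deviation is at most $\eta W_Q$ and that $\lambda_Q^{-\delta}\le\eta$. Then, w.h.p. and for all rich cells and all levels,
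$$Z(Q,s)\le W_Q(\omega(s)+C\eta),\qquad Z^0(Q,s)\ge W_Q(\omega(s)-C\eta).\tag{12}$$

From now on $\chi_s$ is constructed on the rich cells. Applying (12) to an optimal function and to $\chi_0$ gives
$$D=(1+O(\eta))\sum_{Q\text{ rich}}W_Q+O(\ell^{B'}).$$
After division by $n^\alpha$, the sum is a fixed multiple of a Riemann sum converging to $\int_Hp^\alpha$. This proves the last assertion of the lemma.

*Step 2: one comparison.* Let $\psi$ be any admissible function with $X(\psi)=D$, and define the nonincreasing function
$$W(v):=\sum\{W_Q:Q\text{ rich},\ \max_Q\psi>v\}.$$
Fix a level $s\in[0,1]$ and let $\psi^+:=\max\{\psi,\chi_s\}$. By (2) and the optimality of $\psi$,
$$\sum_Q\big(X_Q(\chi_s)-X_Q(\psi^+)\big)=X(\min\{\psi,\chi_s\})-X(\psi)\le0.\tag{13}$$
The cells that are not rich contribute at least $-\ell^{B'}$ to this sum. For a rich cell there are three cases.

- If $\max_Q\psi\le s-\rho$, then $\psi^+=\chi_s$ on $Q$, and the term is exactly zero.
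- If $s-\rho<\max_Q\psi\le s+\tau$, then $\psi^+$ has on $Q$ a level $s'\ge s-2\rho$. Thus $\omega(s')\le\omega(s)+C\rho$, and by (12) the term is at least $-C\eta W_Q$.
- If $\max_Q\psi>s+\tau$, then $\psi^+$ has a level $s'\ge s+\tau-\rho$. Since $\omega(s)-\omega(s+\tau)\ge c\tau^2$, the term is at least $(c\tau^2-C\eta)W_Q$.

Hence (13) yields
$$c\tau^2\,W(s+\tau)\le C\eta\,W(s-\rho)+\ell^{B'}.\tag{14}$$

*Step 3: iteration.* Given $v\in[0,1/2]$, apply (14) with the level $s\in[v+\rho,v+2\rho)$. Since $\eta/\tau^2=1/\ell$, for large $n$ and a constant $B''$ we get
$$W(v+2\tau)\le\tfrac13W(v)+\ell^{B''}.$$
By Step 1, $W(0)\le n$. After $k:=\lceil\ell\rceil$ iterations, $W(2k\tau)\le2\ell^{B''}$, and $2k\tau\le\ell^{-m}$. Choose $A$ so large that every cell meeting $\Omega$ is rich and has $W_Q>2\ell^{B''}$. No such cell can be counted in $W(2k\tau)$. Therefore $\psi\le\ell^{-m}$ on $\Omega$.

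By (11) with exponent $-m-1$, w.h.p. every point of $P$ has $\|x\|^2\le2\ell+C\log\ell$. The set $\Omega$ is a ball of this norm, with squared radius $2\ell-O(\log\ell)$. Hence $x(t)$ is within $O(\log\ell/\sqrt\ell)$ of $\Omega$ for every $t\in P$. As $\psi$ is Lipschitz, $\psi(x(t))\le C\log\ell/\sqrt\ell$ for all $t\in P$.

We have shown that every optimal up-set $U$ contains the points required in (ii) and (iii). Applying this to the optimal up-set $U^*$ shows that $U$ contains none of their opposites. □

## 5. Exact algorithms

### 5.1. Optimality of the matching solution

The following procedure does not need to know the distribution of the items.

```
procedure MATCH AND CERTIFY;
begin
  pack the items according to a maximum matching of G;
  find an optimal up-set U for the points t_j = w_j - (1/2,...,1/2);
  replace U by U ∩ U*, and let S := {j : -t_j is not in U};
  if S is triple-free then declare the packing optimal
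end.
```

Finding $U$ is a maximum-weight closure problem on $2n$ points, which is solved by a minimum cut computation [17]. The procedure therefore runs in polynomial time. By Lemma 2(i), its declaration is correct on every instance.

**Theorem 2.** *Let $m\ge2$ be fixed, and let the items be drawn independently from a fixed balanced distribution. Then w.h.p. $z_{\rm OPT}=z_M$, and* MATCH AND CERTIFY *declares its packing optimal.*

**Proof.** Recall that $S=\{j:t_j\in U^*\}$, and that $U^*$ is optimal. We must show that $S$ is triple-free.

For $m\ge3$, Lemma 9(iii) gives $\sum_rt_j^r\ge-o(1)$ uniformly for $j\in S$. Lemma 3 applies with $R=\infty$.

For $m=2$, represent $U^*$ on $P$ by $U_\psi$, and apply Lemma 8 with any $R$ and any $\varepsilon<\gamma/2$. We claim that
$$h_R(t^1)+h_R(t^2)\ge-2\varepsilon\qquad\text{for all }t\in U_\psi.\tag{15}$$
This is clear if a coordinate of $t$ exceeds $R$. Otherwise $t':=(h_R(t^1),h_R(t^2))\ge t$, so $t'\in U_\psi$. Since $|x^1(t')|\le R$, we get $y(t')>-\varepsilon$, which gives (15). Lemma 3 completes the proof. □

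For $m=2$, a maximum matching is given by the greedy rule of [1, Section 3.1]. It removes an item $i$ of largest first weight, together with a compatible item of largest second weight if one exists, and repeats. The threshold $1-w_i^1$ never decreases. Hence the remaining items below the threshold can be kept in a balanced search tree ordered by second weight, and the rule takes $O(n\log n)$ time.

We also recall how $L_2$ is defined in [1]. The *surrogate weight* of item $j$ is $s_j:=\mu w_j^1+(1-\mu)w_j^2$, where $\mu:=\sum_jw_j^1/\sum_j(w_j^1+w_j^2)$. One starts from the items with both weights above $1/3$. The others are scanned by decreasing surrogate weight, and each is added if the set remains triple-free. Then $L_2$ is the optimal value for the resulting set.

**Theorem 3.** *Let $m=2$, and let the items be drawn independently from a fixed balanced distribution. There is $c>0$ such that, for large $n$, the following hold with probability at least $1-\exp(-c\log^{3/2}n)$.*

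(i) *$z_{\rm OPT}=z_M=L_B$, so the greedy rule gives an optimal packing in $O(n\log n)$ time.*

(ii) *If both marginals are uniform on $[a,1-a]$, where $0\le a<1/2$, then also $L_2=z_{\rm OPT}$.*

(iii) *If the items are uniform on $[0,1]^2$, then* (i) *holds for every instance obtained by at most $c\sqrt n\log^{3/4}n$ deletions of items and insertions of arbitrary items of $(0,1)^2$.*

**Proof.** Part (i) follows from the preceding proof, the probability bound of Lemma 8, and Lemma 2(iii).

(ii) For $m=2$ we have $\sigma_1=\sigma_2$, and here $w_j^r=a+(1-2a)\Phi(t_j^r/\sigma_1)$. By (15), every $j\in S$ satisfies
$$\Phi(t_j^1/\sigma_1)+\Phi(t_j^2/\sigma_1)\ge1-2\varepsilon/\sigma_1-2\Phi(-R/\sigma_1).$$
For small $\varepsilon$ and large $R$ this gives $w_j^1+w_j^2\ge0.9$. Outside an event of exponentially small probability, $0.4\le\mu\le0.6$, and so $s_j>1/3$ for all $j\in S$.

The set $\{j:s_j>1/3\}$ is triple-free and contains the initial set of the scan. Its other members are scanned first, so all of them are accepted. Hence $z_{\rm OPT}\ge L_2\ge z(S)=z_{\rm OPT}$.

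(iii) Here $t^r=\Phi^{-1}(w^r)$, so (1) and Lemma 3 hold for arbitrary items of $(0,1)^2$. After $k$ changes, each value $\xi(U)$ has moved by at most $k$. An optimal function $\psi$ for the new instance thus has $X(\psi)\ge D-2k$ in the original one. By (8), Lemma 8 applies to $\psi$ if $c$ is small. Then (15) holds, and we conclude as in (i). □

### 5.2. Limits of the matching solution

The next result shows that the assumption $m\ge2$ is necessary. It also shows that the probability bound and the number of changes in Theorem 3 are best possible up to the constant $c$.

**Theorem 4.** *Let the items be independent and uniform on $[0,1]^m$, and let $n$ be large. The probability that $z_{\rm OPT}<z_M$ is at least $c$ for $m=1$, and at least $\exp(-C\log^{3/2}n)$ for $m=2$. For $m=2$, inserting $O(\sqrt n\log^{3/4}n)$ suitable items gives $z_{\rm OPT}<z_M$ w.h.p.*

**Proof.** Let $u_n:=\sqrt n$ for $m=1$ and $u_n:=\sqrt n\,\ell^{3/4}$ for $m=2$. There is $C_0$ such that $n'\in[n/2,n]$ uniform items can be packed into at most $n'/2+C_0u_n$ bins with probability at least $1/2$. For $m=2$ this holds w.h.p., by Lemmas 2(iii) and 8. For $m=1$ it follows from Lemma 2(iii), since $D$ is the maximum of the simple random walk formed by the signs of the $t_j$, read by decreasing $|t_j|$.

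Add $k:=3\lceil3C_0u_n\rceil$ items of $(0,1/3)^m$ and pack them three per bin. Fewer than $(n'+k)/2$ bins are used, so $z_{\rm OPT}<z_M$. This proves the last assertion.

Now take $n'=n-k$. Draw the added items uniformly from $(0,1/3)^m$, and give them a uniformly random set $A$ of $k$ indices. Let $Y$ be the density of this model with respect to the uniform one. If $A'$ is an independent copy of $A$, then
$$\mathbb EY^2=\mathbb E\,3^{m|A\cap A'|}\le\sum_{i=0}^k\binom ki\left(\frac{(3^m-1)k}{n}\right)^i\le\exp(3^mk^2/n).$$
The event $z_{\rm OPT}<z_M$ has probability at least $1/2$ in the new model. By the Cauchy–Schwarz inequality, its probability in the uniform model is at least $\frac14\exp(-3^mk^2/n)$. □

Test instances are commonly generated by drawing all weights uniformly from one interval. For this family the answer is complete.

**Theorem 5.** *Fix $m\ge2$ and $0\le a<b\le1$, and let the items be independent and uniform on $[a,b]^m$. If $a\ge1/3$ or $a+b\ge1$, then $z_{\rm OPT}=z_M$ w.h.p. Otherwise $z_{\rm OPT}\le z_M-cn$ w.h.p.*

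**Proof.** If $a\ge1/3$, then $N$ is almost surely triple-free. If $a<1/3$ and $a+b\ge1$, every item with a weight above $1-a$ needs its own bin. Given their number, which tends to infinity, the other items are independent and uniform on $[a,1-a]^m$. Theorem 2 applies to them.

In the remaining case, choose an integer $k$ such that $\theta:=(b-a)/k$ satisfies $a+\theta\le1/3$ and $a+b+2\theta\le1$. Divide $[a,b]^m$ into cubes of side $\theta$, indexed by $u\in\{1,\dots,k\}^m$. Items in cubes $u$ and $u'$ are compatible whenever $u+u'\le(k+2)\mathbf 1$.

Pair the items of each cube $u$ off the main diagonal with those of cube $(k+1)\mathbf 1-u$. For $2\le i\le k$, pair the items of cube $i\mathbf 1$ with those of cube $(k+2-i)\mathbf 1$. Pack the items of cube $\mathbf 1$ three per bin, and all leftover items singly. W.h.p. this uses $n/2-n/(6k^m)+o(n)$ bins, whereas $z_M\ge n/2$. □

### 5.3. The optimal solution value

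Exactness also allows us to transfer the estimate of $D$ to the packing problem.

**Corollary 1.** *Under the assumptions of Theorem 2, if $m\ge3$ then $(z_{\rm OPT}-n/2)/n^{1-1/m}$ converges in probability to a positive constant.*

**Proof.** By Theorem 2 and Lemma 9, it suffices to show that Lemma 2(ii) holds w.h.p. with $q=o(n^\alpha)$. Set aside the $\ell^{O(1)}$ odd cycles of $\pi$ that contain a point not over $\Omega$. Both $U$ and $U^*$ are optimal, so all points of the other cycles have $|y|\le\varepsilon:=\ell^{-m}$.

Two consecutive points of a cycle cannot both have a positive first coordinate. Each odd cycle therefore has a *representative* $j$ with $t_j^1\le0$ and $t_{\pi(j)}^1\le0$. The vector $t_j+t_{\pi(j)}$ is nonpositive, and its coordinates sum to at least $-2m\varepsilon$. Hence $|t_j^1|\le2m\varepsilon$ and $|x^1(t_j)|\le3m\varepsilon$.

If two representatives satisfy $t_j\le t_{j'}$, then $j$ and $\pi(j')$ are compatible, and we pair their cycles. When no further such pair exists, the remaining representatives are pairwise incomparable.

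Divide $\mathbb R^m$ into half-open cubes of side $n^{-1/m}$. Since $p$ is bounded, w.h.p. each cube contains at most $\ell$ of the points $t_j$. Pairwise incomparable points occupy at most one cube in each line of cubes of direction $\mathbf 1$. Only $O(\varepsilon\ell^{m-2}n^\alpha)$ such lines meet the region $|x|\le\ell$, $|x^1|\le3m\varepsilon$. Thus $q=O(n^\alpha/\ell)+\ell^{O(1)}$. □

## Appendix A

We prove Lemma 4. A process of larger intensity is obtained by adding an independent signed Poisson process. A set that is optimal for the original process gains zero on average from the new points, which proves (i).

For (ii), let $M$ be the number of points and $e_k:=\mathbb E(Z\mid M=k)$. Inserting a point changes $Z$ by at most 1, and replacing one changes it by at most 2. Hence $|e_{k+1}-e_k|\le1$, and so
$$|e_M-\mathbb EZ|\le|M-\mathbb EM|+\sqrt\Lambda.$$
The bounded differences inequality [14] and the usual Poisson tail bound give
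$$\Pr(|Z-e_k|\ge v\mid M=k)\le2e^{-v^2/(2k)},\qquad\Pr(|M-\mathbb EM|\ge v)\le2e^{-v^2/(2\Lambda+2v)}.$$
It follows that $\Pr(|Z-\mathbb EZ|\ge2v+\sqrt\Lambda)\le4e^{-v^2/(2\Lambda+2v)}$, which implies the stated tail bound. The bound on the maximum follows by a union bound and integration. □
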